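# Optimal trajectory growth for banded random deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected length of a curve passed through a random sparse ReLU network grows by at most a factor $\Lambda$ per layer, where $\Lambda$ depends only on the variance and sparsity of the weights. We determine how closely this factor can be approached when the weight matrices have width $k$ and bandwidth $r$, optimising over all sparsity patterns with balanced fan-in and fan-out. The least possible loss per layer is $\Theta(1/k)+\exp(-\Theta(\sqrt r))$. An explicit pattern of fan-in $O(\sqrt r)$ attains it, whereas the full band loses at least $r^{-2}$, up to logarithms. Consequently bandwidth of order $\log^2k$ is necessary and sufficient to match the order of the loss in a dense network. The results cover sparse-Gaussian, sparse-uniform and sparse-discrete weights.

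## 1 Introduction

Raghu et al. [15] proposed measuring the expressivity of a deep network by the length of the image of a curve. Price and Tanner [14] extended their lower bound on expected length to sparse networks with general symmetric weights. On the basis of simulations, they suggested that the true growth factor is universal, depending only on variance and sparsity. The natural candidate is the root mean square growth factor $\Lambda$, which He initialisation sets to 1.

For dense networks this is well understood. Hanin and Nica [11] found the log-normal fluctuations of the Jacobian. Hanin, Jeong and Rolnick [10] showed that expected length in a Gaussian network of width $k$ falls short of $\Lambda$ by a fraction of about $5/(8k)$ per layer.

The motivation for sparsity in [14] is to save memory and energy. Yet their nonzero weights are scattered uniformly, so a typical connection spans a constant fraction of the layer. We ask how far their lower bound can be raised when all connections must be short and their placement is otherwise ours to choose.

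**Contributions:**

1. We construct a sparsity pattern of bandwidth $r$ whose growth factor is within a fraction $O(1/k)+e^{-c\sqrt r}$ of $\Lambda$, for every trajectory (Theorem 2).
2. We prove that every balanced pattern of bandwidth $r$ loses at least $e^{-C\sqrt r}$ per layer, whatever its width and its symmetric weight distribution (Theorem 3). The main step is a sharp limit on how fast a doubly stochastic Markov chain on the line can spread.
3. We show that the obstruction is one-dimensional. If each layer is a square grid, connections of bounded length already give loss $O(1/k)$ (Proposition 2).

### 1.1 Notation

We consider networks of width $k$ with
$$z^{(n)}=\phi\big(W^{(n)}z^{(n-1)}+b^{(n)}\big),\qquad \phi(h)=\max(h,0).$$
A trajectory is an absolutely continuous curve $z^{(0)}=\mathbf x:[0,1]\to\mathbb R^k$ with length $l(\mathbf x)=\int_0^1\|\dot{\mathbf x}(\tau)\|\,d\tau>0$. Neurons are indexed by $x,y\in\{1,\dots,k\}$.

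**Definition 1.** A **pattern** is a sequence $P=(P_n)_{n\ge1}$ of doubly stochastic $k\times k$ matrices. It has **bandwidth** $r$, a positive integer, if $P_n(x,y)=0$ whenever $|x-y|>r$. It is a **mask of fan-in** $f$ if all its nonzero entries equal $1/f$.

**Definition 2.** The **random network with pattern** $P$ has weights
$$W^{(n)}_{yx}=\sqrt{P_n(x,y)}\;w^{(n)}_{yx},\qquad w^{(n)}_{yx}\sim\alpha\mathcal P+(1-\alpha)\delta_0,$$
and biases drawn from $\mathcal Q$, all independent. Here $0<\alpha\le1$, the laws $\mathcal P$ and $\mathcal Q$ are symmetric about 0, and $\mathcal P$ has variance $\sigma_w^2\in(0,\infty)$. We put
$$\Lambda=\sigma_w\sqrt{\alpha/2},\qquad K=2\max\{3,\ \mathbb E w^4/(\mathbb Ew^2)^2\}.$$
Statements involving $K$ assume that it is finite.

**Definition 3.** The **loss** of a pattern is
$$\gamma(P)=\inf_{\mathbf x}\ \liminf_{d\to\infty}\ \frac1d\log\frac{\Lambda^d\,l(\mathbf x)}{\mathbb E\,l(z^{(d)})}.$$
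We write $\gamma^*(k,r)$ for its infimum over patterns of width $k$ and bandwidth $r$.

A pattern defines a Markov chain $(X_n)$ on the neurons, with transition matrices $p_{s,s'}=P_{s+1}\cdots P_{s'}$. Shannon entropy is denoted by $H$.

## 2 Expected Trajectory Growth Through Banded Random Networks

The model of [14], with weights scaled by $1/\sqrt k$, is the pattern $P_n\equiv1/k$. Its Gaussian case reads as follows.

**Theorem 1 (Price and Tanner [14]).** *If $P_n\equiv1/k$ and $\mathcal P,\mathcal Q$ are Gaussian, then*
$$\mathbb E\,l(z^{(d)})\ge\big(\Lambda\sqrt{\alpha/\pi}\big)^d\,l(\mathbf x).$$

This bounds the loss by a constant. For $\alpha=1$ the true loss is $5/(8k)+O(k^{-2})$ [10]. Under a bandwidth constraint the obvious choice is to fill the band, perhaps pruning it at random through $\alpha$. Increasing the width then cannot remove the loss.

**Proposition 1 (Repeated symmetric patterns).** *If all $P_n$ equal one symmetric matrix of bandwidth $r\ge2$, then $\gamma(P)\ge c/(r^2\log^3r)$ for an absolute constant $c>0$.*

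This is the familiar behaviour of a directed polymer in one space dimension [7, 13], and we include it for comparison. Our main result is that discarding almost all of the band, in the right way, does far better, and that the gain has a precise limit.

**Corollary 1 (Optimal loss in a band).** *There is an absolute constant $C$ such that, if $k$ is a power of two and $64K^2\le r\le k$, then*
$$\max\Big\{\frac1{12k},\ e^{-C\sqrt r}\Big\}\ \le\ \gamma^*(k,r)\ \le\ \frac{3K}k+2^{-\sqrt r/(8K)}.$$

By Proposition 1, the full band needs $r\ge k^{1/2-o(1)}$ to have loss $O(1/k)$. The best pattern needs much less.

**Corollary 2 (Bandwidth needed to match a dense network).** *In the same setting, $r\ge(8K\log_2k)^2$ implies $\gamma^*(k,r)\le(3K+1)/k$. Conversely, for any $\epsilon>0$, a loss of at most $k^{-\epsilon}$ requires $r\ge(\epsilon\log k/C)^2$.*

With one more dimension, the connections need not grow with the width at all.

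**Proposition 2 (Two-dimensional layers).** *Let $k\ge256K$ be a power of four, and arrange each layer as a $\sqrt k\times\sqrt k$ grid. There is a mask whose connections change each grid coordinate by at most $40\sqrt K$, and whose loss is at most $3K/k$.*

Both corollaries are immediate from the following two theorems, which hold at every depth.

**Theorem 2 (Lower bound for an explicit mask).** *Let $k$ be a power of two and $64K^2\le r\le k$. There is a mask of bandwidth $r$ and fan-in at most $2\sqrt r$ such that, for every trajectory and every $d$,*
$$\mathbb E\,l(z^{(d)})\ \ge\ \frac{\Lambda^d}{\sqrt2}\exp\Big(-d\Big[\frac{3K}k+2^{-\sqrt r/(8K)}\Big]\Big)\,l(\mathbf x).$$

**Theorem 3 (Upper bound for every pattern).** *There is an absolute constant $C$ such that, for every pattern of width $k$ and bandwidth $r$, every trajectory and every $d$,*
$$\mathbb E\,l(z^{(d)})\ \le\ \Lambda^d\min\Big\{e^{-d/(12k)},\ 2\sqrt k\,\exp\big(-d\,e^{-C\sqrt r}\big)\Big\}\,l(\mathbf x).$$

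The link between length and the chain $(X_n)$ uses known ideas. The ReLU gates can be replaced by independent fair bits, as in [11], where the analogy with polymers is also noted. Length is preserved if two copies of the chain rarely meet, by the second moment method for polymers [4]. Length is lost if a path of gates that has been forced open can be detected, by the fractional moment and change of measure method [7, 13].

The closest earlier work on the resulting extremal problem concerns unpredictable paths [2]. Häggström and Mossel [9] built walks whose position $t\le T$ steps ahead can be guessed with probability only $O(t^{-1}\log T)$. Those walks carry hidden memory, so they do not define a network, where the state is just the current neuron. Hoffman's converse [12] concerns the worst history of a walk, whereas we need typical histories.

Arias-Castro et al. [1] and Chatterjee and Zeitouni [6] showed that a planted path of length $T$ and strength $\mu$ can be detected if $\mu^2\log T$ is large, and cannot in general if $\mu^2\log^2T\log\log T\to0$. Under the analogy $\mu^2\leftrightarrow1/r$, this would leave the exponent in Corollary 1 anywhere between $\sqrt{r/\log r}$ and $r$. The new ingredients that determine it for networks are the construction in Section 3 and the spreading bound (7). We make no claim about the minimax problem of [1], which allows non-Markov paths.

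**Remark.** Theorem 3 needs only finite variance. Both theorems allow atoms in $\mathcal P$ and $\mathcal Q$, including zero biases.

## 3 Proof of Theorem 2

The proof has three stages: i) we express moves of large blocks of neurons as moves of smaller blocks; ii) we use this to run shuffles at all scales at once; iii) we count collisions. Lemmas are stated and proved in Appendix A.

**Stage 1.** Fix integers $\beta\ge1$ and $h\ge0$ such that $m=2^{h+1}\beta$ divides $k$. For $0\le j\le h+1$, cut the neurons into consecutive *$j$-blocks* of size $2^j\beta$, numbered from 1. Let $U_j$ be the matrix that averages over each $j$-block. A permutation that moves $j$-blocks rigidly commutes with $U_j$.

For $1\le j\le h$, let $G_j$ exchange the two middle quarters of every $(j+1)$-block. It sends half of each $j$-block to each of the two $j$-blocks in the same $(j+1)$-block. Hence
$$U_jG_jU_j=U_{j+1}.\tag{1}$$

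A *$j$-round* is a product of exchanges $(i,i+1)$ of adjacent $j$-blocks in which all $i$ have the same parity. We call the round even or odd accordingly, and allow it to be empty. A product of two even rounds is an even round, because the exchanges involved are equal or disjoint. Note that $G_j$ is an even $(j-1)$-round.

Two adjacent $j$-blocks, with halves $AB$ and $CD$, can be exchanged by the steps
$$ABCD\to ACBD\to CADB\to CDAB.$$
So every $j$-round is a product of three $(j-1)$-rounds, which are even, odd and even. In a product of several $j$-rounds, neighbouring even rounds merge. This gives:

$(\ast)$ If $\Pi$ is a product of $\ell$ $j$-rounds, then both $\Pi$ and $\Pi G_j$ are products of at most $2\ell+1$ $(j-1)$-rounds.

**Stage 2.** Let $q\in\{2,3\}$. We use $q=2$ for the theorem and $q=3$ for Proposition 2. Given a product $\Pi$ of $j$-rounds, we define a list $\mathcal L_j(\Pi)$ of $q^j$ matrices whose product is $\Pi U_{j+1}$.

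The list $\mathcal L_0(\Pi)$ consists of the single matrix $\Pi U_1$. For $j\ge1$, split the $\ell$ rounds of $\Pi$ into consecutive groups, $\Pi=\Pi_1\cdots\Pi_q$, of at most $\lceil\ell/q\rceil$ rounds each. Using $(\ast)$, let $\mathcal L_j(\Pi)$ be the concatenation
$$\mathcal L_{j-1}(\Pi_1),\ \dots,\ \mathcal L_{j-1}(\Pi_{q-1}),\ \mathcal L_{j-1}(\Pi_qG_j).$$
By induction, commutation, $U_j^2=U_j$ and (1), its product is
$$\Pi_1U_j\cdots\Pi_{q-1}U_j\,\Pi_qG_jU_j=\Pi\,U_jG_jU_j=\Pi\,U_{j+1}.$$

Our pattern repeats $\mathcal L_h(\mathrm{id})$ periodically. Every layer has the form $\Pi U_1$, so it is a mask of fan-in $2\beta$.

At each level of the recursion the number of rounds changes from $\ell$ to at most $2\lceil\ell/q\rceil+1$. For $q=2$ this is at most $\ell+2$. For $q=3$ it never exceeds 3. A 0-round moves a neuron by at most $\beta$, so the bandwidth is at most
$$(2h+2)\beta\quad(q=2),\qquad\qquad5\beta\quad(q=3).\tag{2}$$

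Any $2q^j-1$ consecutive layers contain a complete list $\mathcal L_j(\Pi)$. Multiplying by a doubly stochastic matrix, on either side, cannot increase the largest entry. Therefore
$$\max_{x,y}p_{s,s+t}(x,y)\le\frac1{2^{j+1}\beta}\qquad\text{for all } s\ge 0,\ \ 0\le j\le h,\ \ t\ge2q^j-1.\tag{3}$$

**Stage 3.** Take $q=2$. For $j<h$, the $2^{j+1}$ values of $t$ in $[2^{j+1}-1,\,2^{j+2}-1)$ contribute at most $1/\beta$ to the sum of (3). Thus
$$\sum_{t=1}^T\max_{x,y}p_{s,s+t}(x,y)\le\frac h\beta+\frac Tm.\tag{4}$$
Let $\beta$ be the largest power of two not exceeding $\sqrt r$, so that $\beta>\sqrt r/2\ge4K$. Put
$$h=\min\{\lfloor\beta/(4K)\rfloor,\ \log_2(k/(2\beta))\},\qquad T=\lfloor m/(4K)\rfloor\ge m/(8K).$$
By (2) the bandwidth is at most $\beta^2\le r$, and the right side of (4) is at most $1/(2K)$. Lemmas 1 and 2 give
$$\mathbb E\,l(z^{(d)})\ge2^{-\lceil d/T\rceil/2}\Lambda^d\,l(\mathbf x)\ge2^{-1/2}e^{-3Kd/m}\Lambda^d\,l(\mathbf x).$$
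Either $m=k$, or $m\ge\beta\,2^{\beta/(4K)}\ge4K\,2^{\sqrt r/(8K)}$. The theorem follows. ∎

**Proof of Proposition 2.** Let $\beta$ be the power of two in $[4\sqrt K,8\sqrt K)$. Run the construction on $m=\sqrt k$ points with $q=3$, and use $P_n\otimes P_n$ on the grid. By (2), each coordinate changes by at most $5\beta\le40\sqrt K$. By (3), the left side of (4) for this pattern is at most
$$\sum_{j\ge0}\frac{4\cdot3^j}{4^{j+1}\beta^2}+\frac Tk=\frac4{\beta^2}+\frac Tk.$$
This is at most $1/(2K)$ for $T=\lfloor k/(4K)\rfloor$, and we conclude as above. ∎

## 4 Proof of Theorem 3

The bound $e^{-d/(12k)}$ follows from Lemmas 1 and 3(a). We prove the other bound in three stages: i) we show that pairs of paths have a limited number of double crossings, summed over all scales; ii) we show that a chain which spreads quickly creates many double crossings; iii) we use the resulting limit on spreading to detect an open path.

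Throughout, $M\ge\max\{9,r\}$ is an integer, and
$$S=M^2,\qquad L=\sum_{t=1}^M\frac1t,\qquad\pi(t)=\frac1{Lt}\quad(1\le t\le M).$$
Angle brackets $\langle\cdot\rangle$ denote the average over independent $s$ and $t$, with $s$ uniform on $\{1,\dots,S\}$ and $t\sim\pi$.

**Stage 1.** Run the chain for $2S$ steps from any initial law. Let $\mu_n$ be the law of $X_n$, and put
$$\eta=H(X_{2S})-H(X_0),\qquad I(a,b)=-\log p_{a,b}(X_a,X_b).$$
Since $\mathbb E I(a,b)=H(X_b\mid X_a)$, we have
$$0\le\mathbb EI(a,b)\le\log(8rM+1)\le3L\qquad\text{for }0\le b-a\le4M.\tag{5}$$

Let $\lambda$ be the finite measure on paths that gives $(x_0,\dots,x_{2S})$ the weight $\sqrt{\mu_0(x_0)}\prod_nP_n(x_{n-1},x_n)$. Its marginals $f_n=\sqrt{\mu_0}\,p_{0,n}$ satisfy $\sum_xf_n(x)^2\le1$, by Lemma 5(a). Define the mass of double crossings by
$$c(s,t)=(\lambda\otimes\lambda)\{x_s\ge x'_s,\ \ x_{s+2t}\le x'_{s+2t},\ \ x_{s+4t}\ge x'_{s+4t}\}.$$

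For a pair of paths, let $\varepsilon_n$ be the sign of $x_n-x_n'$, with ties decided by independent fair coins. Extend $\varepsilon$ to $\mathbb Z$ by keeping it constant beyond each end. A sign change from $n$ to $n+1$ forces $|x_n-x_n'|\le2r$. The number of sign changes therefore has integral at most
$$\sum_{n<2S}\ \sum_{|x-x'|\le2r}f_n(x)f_n(x')\le2S(4r+1)\le10rS.$$
A pair counted by $c(s,t)$ has $\varepsilon_s\ne\varepsilon_{s+2t}\ne\varepsilon_{s+4t}$ with probability at least $1/8$ over the coins. Lemma 4, restricted to even lags, gives $\sum_{s,t}c(s,t)/(2t)^2\le8\cdot2\cdot10rS$. Equivalently,
$$\Big\langle\frac L{rt}\,c(s,t)\Big\rangle\le640.\tag{6}$$

**Stage 2.** We now prove the *spreading bound*: for an absolute constant $C_0$,
$$\Big\langle\mathbb E\Big(I(s,s+t)-\log\frac{rt}L\Big)_+\Big\rangle\le C_0(1+\eta).\tag{7}$$
Informally, at a typical scale $t$ the chain covers only about $rt/L$ of the roughly $2rt$ neurons within its reach. By (2) and (3), the mask of Section 3 achieves this order.

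Fix $s$ and $t$. Let $(x_i)_{i=0}^4$ and $(x'_i)_{i=0}^4$ be two copies of $(X_{s+it})_{i=0}^4$ that agree at $i=1,3$ and are conditionally independent given those two values. Call the pair $\omega$. Write $p_{ij}=p_{s+it,s+jt}(x_i,x_j)$, and $p'_{ij}$ for the same quantity in the second copy. The law of $\omega$ is
$$\nu(\omega)=\frac{\mu_s(x_0)\,p_{01}p_{12}p_{23}p_{34}\cdot\mu_s(x_0')\,p'_{01}p'_{12}p'_{23}p'_{34}}{\mu_{s+t}(x_1)\,p_{13}}.$$

By the Markov property, the other six coordinates are independent given $x_1$ and $x_3$. So $\nu$ is invariant under each of the exchanges $x_i\leftrightarrow x_i'$, for $i=0,2,4$. Call $\omega$ *sorted* if $x_0\ge x_0'$, $x_2\le x_2'$ and $x_4\ge x_4'$. Let $\omega^*$ be the result of sorting $\omega$ by these exchanges. Its law is at most $8\nu$, and sorting leaves $p_{13}$ unchanged.

We compare $\nu$ with
$$\tilde\lambda(\omega)=f_s(x_0)\,p_{02}p_{24}\cdot f_s(x_0')\,p'_{02}p'_{24}\cdot p_{01}p_{23}.$$
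Summing first over $x_1$ and $x_3$ shows that the sorted configurations have total $\tilde\lambda$-mass $c(s,t)$. On the support of $\nu$ we have $\tilde\lambda/\nu=e^R/p_{13}$, where
$$e^R=\frac{f_s(x_0)\sqrt{\mu_{s+t}(x_1)}}{\mu_s(x_0)}\cdot\frac{f_s(x_0')\sqrt{\mu_{s+t}(x_1)}}{\mu_s(x_0')}\cdot\frac{p_{02}}{p_{12}}\cdot\frac{p_{24}}{p_{34}}\cdot\frac{p'_{02}}{p'_{01}}\cdot\frac{p_{13}}{p'_{12}}\cdot\frac{p_{13}}{p'_{23}}\cdot\frac{p'_{24}}{p'_{34}}.$$
Each of these eight factors is a function of a single copy of the chain. Lemma 5 therefore gives
$$\mathbb E|R(\omega)|\le8+8\eta+12\Delta(s,t),$$
where $\Delta$ is defined in that lemma and $\langle\Delta\rangle\le86$.

Since $\omega^*$ is sorted and has law at most $8\nu$,
$$\mathbb E\big[e^{R(\omega^*)}/p_{13}\big]\le8c(s,t),\qquad\mathbb E|R(\omega^*)|\le8\,\mathbb E|R(\omega)|.$$
The inequality $y_+\le e^{y+R}+|R|$ now yields
$$\mathbb E\Big(I(s+t,s+3t)-\log\frac{rt}L\Big)_+\le\frac{8L}{rt}\,c(s,t)+8\big(8+8\eta+12\Delta(s,t)\big).$$
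Replacing $I(s+t,s+3t)$ by $I(s,s+t)$ costs at most $2\Delta(s,t)$. Averaging and using (6) proves (7).

**Stage 3.** We construct the test required by Lemma 3(b). It is a multilinear statistic of the kind used by Berger and Lacoin [3], with its terms selected by (7). For a large absolute constant $A$, set
$$M=\lceil e^{A\sqrt r}\rceil,\qquad T=2SM,\qquad N=\lceil\log(10^4r)\rceil,\qquad a=L^2/r\in[A^2,4A^2].$$
Let $C_1=250(2C_0+4)$. Since $10\le N\le11\sqrt r$, we can fix $A$ so that, for all $r\ge1$,
$$a\ge e^{C_1+1},\qquad M\ge\max\{9,\ r,\ NL,\ 16\cdot10^4(64a)^N\}.\tag{8}$$
A shifted pattern is again a pattern, so it suffices to treat layers $1,\dots,T$. Fix an interval $B$ of at most $rT$ neurons. Divide the layers into $M$ consecutive windows of length $2S$.

A *string* is a sequence $\psi=((s_0,x_0),\dots,(s_N,x_N))$ of layer–neuron pairs such that:

- $s_0$ lies in the first half of a window;
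- each gap $t_j=s_j-s_{j-1}$ lies in $\{1,\dots,M\}$;
- $x_0$ is within distance $rT$ of $B$.

As $NM\le S$, every string stays in one window. Put
$$\bar p_{s,s+t}(x,y)=\min\{p_{s,s+t}(x,y),\ a\pi(t)\},$$
$$\pi(\psi)=\prod_{j=1}^N\pi(t_j),\qquad\bar p(\psi)=\prod_{j=1}^N\bar p_{s_{j-1},s_j}(x_{j-1},x_j).$$
Call $\psi$ *heavy* if $\bar p(\psi)\ge e^N\pi(\psi)$. With $\xi$ the gates of Appendix A, define
$$\Phi=\frac1{MS}\sum_{\psi\text{ heavy}}\pi(\psi)\prod_{j=0}^N\big(2\xi_{s_j}(x_j)-1\big),\qquad\mathcal E=\{\Phi\ge1/4\}.$$

*Fair gates.* Distinct strings give orthonormal monomials, and there are at most $MS\cdot3rT$ choices of $(s_0,x_0)$. Hence
$$\mathbb E\Phi^2\le\frac{e^{-N}}{(MS)^2}\sum_\psi\pi(\psi)\bar p(\psi)\le\frac{3rT\,e^{-N}}{MS}=6re^{-N}\le6\cdot10^{-4}.\tag{9}$$
In particular $\mathbb P(\mathcal E)<1/50$.

*Planted gates: the mean.* Start the chain at some $x\in B$ and force the gates on its path open. Let $\theta$ be the conditional mean of $\Phi$ given the path. Choose a random string on the path by taking a uniform window, a uniform $s_0$ in its first half, and independent gaps from $\pi$. Then $\theta$ is exactly the conditional probability that this string is heavy.

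Because $a\pi(t)=L/(rt)$, this string satisfies
$$\log\frac{a^N\pi(\psi)}{\bar p(\psi)}=\sum_{j=1}^N\Big(I(s_{j-1},s_j)-\log\frac{rt_j}L\Big)_+.\tag{10}$$
We apply (7) in each window. The entropy gains $\eta$ of the $M$ windows sum to $H(X_T)\le\log(2rT+1)\le5L\le M$, so their average is at most 1.

Given the window, $s_{j-1}$ is independent of $t_j$, and its law is within total variation distance $N/M$ of the law of $s_0$. For fixed times, a term of (10) has mean at most $4L$ by (5). So each term has mean at most $2C_0+4LN/M\le2C_0+4$.

By Markov's inequality, (10) is at most $C_1N$ with probability at least $1-1/250$. In that case the string is heavy, by (8). It follows that $\theta\ge1/2$ except with probability at most $1/125$.

*Planted gates: the variance.* Condition on the path, and write $\Phi=\Phi_0+M^{-1}\sum_iY_i$. Here $\Phi_0$ collects the strings that avoid the path, and $Y_i$ collects the strings in window $i$ that meet it. The $Y_i$ are independent. They are orthogonal to $\Phi_0$, because they have lower degree in the remaining gates. The term $\Phi_0$ has mean zero and satisfies (9).

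To bound $Y_i$, consider the matrix on layer–neuron pairs given by
$$\Gamma\big((s,x),(s+t,y)\big)=\pi(t)\,\bar p_{s,s+t}(x,y)\qquad(1\le t\le M).$$
Its row and column sums are at most 1, and its entries at lag $t$ are at most $a/(Lt)^2$. Among $j$ steps of total lag $t$, one has lag at least $t/j$. Bound that step, and sum the earlier steps by rows and the later ones by columns. This shows that the entries of $\Gamma^j$ at lag $t$ are at most $aj^3/(Lt)^2$. Consequently
$$\sum_{t=1}^{jM}\Gamma^j\big((s,X_s),(s+t,X_{s+t})\big)^{1/2}\le\sqrt a\,j^{5/2}\le(4\sqrt a)^j.\tag{11}$$

Group the strings in $Y_i$ by the nonempty set $\mathcal I\subseteq\{0,\dots,N\}$ of indices lying on the path, and by the times $(s_j)_{j\in\mathcal I}$. Within a group the monomials are orthonormal, and $\pi(\psi)^2\le\pi(\psi)\bar p(\psi)$. The parts of a string before its first and after its last point on the path sum to at most 1. So a group contributes $L^2$ norm at most
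$$\frac1S\prod_{j<j'\text{ consecutive in }\mathcal I}\Gamma^{j'-j}\big((s_j,X_{s_j}),(s_{j'},X_{s_{j'}})\big)^{1/2}.$$
There are at most $2^{N+1}$ sets $\mathcal I$ and $2S$ choices of the first time. Summing over the other times with (11) gives $(\mathbb EY_i^2)^{1/2}\le4(8\sqrt a)^N$.

By (8), the conditional variance of $\Phi$ is at most
$$6\cdot10^{-4}+16(64a)^N/M\le7\cdot10^{-4}.$$
By Chebyshev's inequality, the planted probability of $\mathcal E^c$ is at most $1/125+16\cdot7\cdot10^{-4}<1/50$.

Lemmas 1 and 3(b) now give $\mathbb E\,l(z^{(d)})\le2\sqrt k\,2^{-d/T}\Lambda^d\,l(\mathbf x)$. Since $T=2M^3=e^{O(\sqrt r)}$, the theorem follows. ∎

## 5 Conclusion

In a banded network the growth factor depends on where the weights are placed, even as the width tends to infinity. The best balanced placement misses the universal value $\Lambda$ by a fraction $\exp(-\Theta(\sqrt r))$, and it uses only a fraction $O(r^{-1/2})$ of the band.

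Our constants are large, so these results describe scaling rather than practical bandwidths. We have not determined the constant in the exponent. Patterns that are not doubly stochastic, and networks with shared weights, are not covered.

## References

1. E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 2008.
2. I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.* 26, 1998.
3. Q. Berger, H. Lacoin. The high-temperature behavior for the directed polymer in dimension 1+2. *Ann. Inst. H. Poincaré Probab. Statist.* 53, 2017.
4. E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.* 123, 1989.
5. T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.* 109, 1985.
6. S. Chatterjee, O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. arXiv:1704.05991.
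7. F. Comets, V. Vargas. Majorizing multiplicative cascades for directed polymers in random media. *ALEA* 2, 2006.
8. J. Glimm. Solutions in the large for nonlinear hyperbolic systems of equations. *Comm. Pure Appl. Math.* 18, 1965.
9. O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.* 26, 1998.
10. B. Hanin, R. Jeong, D. Rolnick. Deep ReLU networks preserve expected length. arXiv:2102.10492.
11. B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.
12. C. Hoffman. Unpredictable nearest neighbor processes. *Ann. Probab.* 26, 1998.
13. H. Lacoin. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.* 294, 2010.
14. I. Price, J. Tanner. Trajectory growth lower bounds for random sparse deep ReLU networks. arXiv:1911.10651.
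15. M. Raghu, B. Poole, J. Kleinberg, S. Ganguli, J. Sohl-Dickstein. On the expressive power of deep neural networks. *ICML*, 2017.
16. T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.* 19, 2010.

## A Supporting Lemmas

Let the *gates* $\xi_n(y)$ be independent fair bits, independent of the weights. For a vector $u_0$, define
$$u_n=J_nu_{n-1},\qquad J_n=\Lambda^{-1}\operatorname{diag}(\xi_n)\,W^{(n)}.$$
Let $v_n$ be the row vector with entries $u_n(y)^2$. Given $u_{n-1}$, these entries are independent. Expanding the second and fourth powers of a sum of independent symmetric variables gives
$$\mathbb E[v_n(y)\mid u_{n-1},\xi]=2\xi_n(y)\,(v_{n-1}P_n)(y),\qquad\mathbb E[v_n(y)^2\mid u_{n-1}]\le K\,(v_{n-1}P_n)(y)^2.\tag{12}$$
In particular $\mathbb E\|u_n\|^2=\|u_0\|^2$.

The first lemma adapts the symmetry argument of [11, 14] so as to allow atoms.

**Lemma 1.** $\displaystyle\mathbb E\,l(z^{(d)})=\Lambda^d\int_0^1\mathbb E\|J_d\cdots J_1\dot{\mathbf x}(\tau)\|\,d\tau$.

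*Proof.* Every pre-activation $g$ is absolutely continuous in $\tau$. Hence $\dot g=0$ almost everywhere on $\{g=0\}$, and $\frac d{d\tau}\phi(g)=\mathbf 1\{g>0\}\dot g$ almost everywhere. By Fubini's theorem, for almost every fixed $\tau$ these facts hold almost surely at all neurons.

Fix such a $\tau$. Define the gate of a neuron as $\mathbf 1\{g>0\}$ if $g\ne0$, and as a fresh fair coin if $g=0$. The derivative of its output is then its gate times $\dot g$.

Condition on the earlier layers. Negating the neuron's weights and bias and flipping its coin preserves their law, preserves $|\dot g|$, and flips the gate. So the gate is a fair bit independent of $|\dot g|$. Different neurons in a layer are conditionally independent. By symmetry of the weights, the law of $|\dot g|$ depends only on the absolute values of the entries of $\dot z^{(n-1)}$.

Thus the entrywise absolute values of $\dot z^{(n)}$ and of $u_n$ are Markov chains with the same transitions. Take $u_0=\dot{\mathbf x}(\tau)$ and integrate. ∎

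**Lemma 2.** *If $\sum_{t=1}^T\max_{x,y}p_{s,s+t}(x,y)\le1/(2K)$ for all $s\ge0$, then $\mathbb E\|u_d\|\ge2^{-\lceil d/T\rceil/2}\|u_0\|$.*

*Proof.* Let $\|u_0\|=1$, and let $X,X'$ be independent chains with initial law $v_0$. Iterating (12) gives
$$\mathbb E\|u_d\|^4\le\mathbb E\prod_{n=1}^d\big(1+K\,\mathbf 1\{X_n=X_n'\}\big).$$
Expand the product over $T$ consecutive layers, conditionally on the past. By the Markov property and the hypothesis, the terms with $j$ indicators contribute at most $2^{-j}$ in total. Hence $\mathbb E\|u_d\|^4\le2^{\lceil d/T\rceil}$. Finally, Hölder's inequality gives
$$1=\mathbb E\|u_d\|^2\le(\mathbb E\|u_d\|)^{2/3}(\mathbb E\|u_d\|^4)^{1/3}.\qquad∎$$

The *planted law from $(s,x)$* is obtained by running the chain from $X_s=x$, setting $\xi_n(X_n)=1$ for $s<n\le s+T$, and leaving the other gates fair.

**Lemma 3.** *(a) For every pattern, $\mathbb E\|u_d\|\le e^{-d/(12k)}\|u_0\|$.*

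*(b) Let the pattern have bandwidth $r$. Suppose that for every $s\ge0$ and every interval $B$ of at most $rT$ neurons there is an event $\mathcal E$, depending on the gates in layers $s+1,\dots,s+T$, such that:*

- *$\mathcal E$ has probability at most $1/50$ under fair gates;*
- *$\mathcal E^c$ has probability at most $1/50$ under the planted law from $(s,x)$, for every $x\in B$.*

*Then $\mathbb E\|u_d\|\le2\sqrt k\,2^{-d/T}\|u_0\|$.*

*Proof.* (a) For a unit vector $u_0$, let $Z=\mathbb E[\|u_1\|^2\mid\xi]=2\sum_y\xi_1(y)(v_0P_1)(y)$. It has mean 1, has variance at least $1/k$, and is at most 2. Therefore
$$\mathbb E\|u_1\|\le\mathbb E\sqrt Z=1-\frac12\,\mathbb E\frac{(Z-1)^2}{(1+\sqrt Z)^2}\le1-\frac1{12k}.$$
The same bound holds conditionally at each layer.

(b) Let $u_0$ be a unit vector supported in $B$. By (12),
$$Z=\mathbb E[\|u_T\|^2\mid\xi]=\sum_xv_0(x)\,\mathbb E\Big[\prod_{n=1}^T2\xi_n(X_n)\ \Big|\ \xi,\,X_0=x\Big].$$
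This is the density of a mixture of planted laws with respect to fair gates. By the Cauchy–Schwarz inequality,
$$\mathbb E\|u_T\|\le\mathbb E\sqrt Z\le\mathbb P(\mathcal E)^{1/2}+(\mathbb E Z\mathbf 1_{\mathcal E^c})^{1/2}\le2/\sqrt{50}.$$

Partition the neurons into consecutive intervals $B$ of size $rT$, the last possibly shorter, and put $\|u\|_*=\sum_B\|u\mathbf 1_B\|$. In $T$ layers, a vector supported in one interval reaches at most three. Since $2\sqrt3/\sqrt{50}<1/2$, the triangle inequality gives $\mathbb E\|u_T\|_*\le\frac12\|u_0\|_*$ for every $u_0$.

Apply this to successive groups of $T$ layers, and use (a) for the remaining layers. The claim follows from $\|u\|\le\|u\|_*\le\sqrt k\,\|u\|$. ∎

The last two lemmas support the spreading bound. Counting pairwise crossings is in the spirit of Glimm's interaction potential [8]. The use of conditionally independent copies, controlled by entropy increments, is familiar from entropic additive combinatorics [16].

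**Lemma 4.** *Let $\varepsilon:\mathbb Z\to\{\pm1\}$ have $F<\infty$ sign changes, and let $D(t)=\#\{n:\varepsilon_n\ne\varepsilon_{n+t}\ne\varepsilon_{n+2t}\}$. Then $\sum_{t\ge1}D(t)/t^2\le2F$.*

*Proof.* Put $F(t)=\#\{n:\varepsilon_n\ne\varepsilon_{n+t}\}$. Then $F(0)=0$, $F(t)\le F(t-1)+F$ and $D(t)=F(t)-F(2t)/2$. For any $n\ge1$,
$$\sum_{t\le n}\frac{D(t)}{t^2}=\sum_{t\le n}\frac{F(t)}{t^2}-2\sum_{t\le n}\frac{F(2t)}{(2t)^2}\le\sum_{t\le n}(-1)^{t+1}\frac{F(t)}{t^2}\le\sum_{t\le n,\ t\text{ odd}}\frac{F(t)-F(t-1)}{t^2}\le2F.\qquad∎$$

**Lemma 5.** *In the setting of Stage 1 of Section 4, the following hold.*

*(a) For $0\le n\le2S$ we have $f_n\le\sqrt{\mu_n}$. Both $\log\mu_n(X_n)$ and $2\log f_n(X_n)$ are within $2+2\eta$ of $\log\mu_0(X_0)$ in $L^1$.*

*(b) The quantity $\Delta(s,t)=\max_{0\le i<j\le4}\mathbb E|I(s+it,s+jt)-I(s,s+4t)|$ satisfies $\langle\Delta\rangle\le86$.*

*Proof.* Jensen's inequality and the identity $|V|=2V_+-V$ show that
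$$\mathbb Ee^V\le1\quad\Longrightarrow\quad\mathbb EV\le0\ \text{ and }\ \mathbb E|V|\le2-\mathbb EV.\tag{13}$$

(a) Let $V=\log\mu_n(X_n)-\log\mu_0(X_0)$. Since columns sum to one, $\mathbb Ee^V\le\sum_{x,y}p_{0,n}(x,y)\mu_n(y)=1$. The same argument between any two times shows that $H(X_n)$ is nondecreasing. So $-\mathbb EV\le\eta$ and $\mathbb E|V|\le2+\eta$.

Concavity of the square root, applied along a column of $p_{0,n}$, gives $f_n\le\sqrt{\mu_n}$. Also $\mathbb E[\mu_0(X_0)^{-1/2}\mid X_n]=f_n(X_n)/\mu_n(X_n)$. Taking logarithms and using Jensen's inequality, we find that the nonnegative variable $\log\mu_n(X_n)-2\log f_n(X_n)$ has mean at most $-\mathbb EV\le\eta$. This proves (a).

(b) For $a'\le a<b\le b'$, double stochasticity gives
$$\mathbb Ee^{I(a,b)-I(a',b')}\le\sum_{x',x,y,y'}\mu_{a'}(x')\,p_{a',a}(x',x)\,p_{b,b'}(y,y')\,p_{a',b'}(x',y')=1.$$
By (13), $\mathbb EI$ is monotone under inclusion of intervals, and
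$$\Delta(s,t)\le2+\sum_{i=0}^3\big[\mathbb EI(s,s+4t)-\mathbb EI(s+it,s+(i+1)t)\big].$$

For $1\le t\le4M$, let $g(t)=S^{-1}\sum_{s=1}^S\mathbb EI(s,s+t)$. This function is nondecreasing and takes values in $[0,3L]$, by (5). Shifting the range of $s$ by at most $3M$ changes the average by at most $9LM/S\le9$. Hence
$$\langle\Delta\rangle\le38+\frac4L\sum_{t=1}^M\frac{g(4t)-g(t)}t.$$
In the last sum, each increment $g(j+1)-g(j)$ has coefficient at most $\sum_{j/4<t\le j}1/t\le4$. The sum is therefore at most $4g(4M)\le12L$, and $\langle\Delta\rangle\le86$. ∎

## B Polynomial Loss for Repeated Symmetric Patterns

We prove Proposition 1 with a strip test, as in [1, 13]. For a symmetric stochastic matrix $P$, the Carne–Varopoulos bound [5] states that
$$P^t(x,y)\le2\exp\big(-\operatorname{dist}(x,y)^2/(2t)\big),$$
where $\operatorname{dist}$ is the distance in the graph of nonzero entries. Here $\operatorname{dist}(x,y)\ge|x-y|/r$.

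Let $T=\lceil C'r^2\log^3r\rceil$ with $C'$ a large absolute constant, and let $\rho=r\sqrt{10T\log T}$. By a union bound, the chain moves further than $\rho$ from its start within $T$ steps with probability at most $2T(2rT+1)T^{-5}\le1/100$.

Given an interval $B$ of at most $rT$ neurons, put
$$\Phi_x=\sum_{n=1}^T\sum_{|y-x|\le\rho}(2\xi_n(y)-1),\qquad\mathcal E=\Big\{\max_{x\in B}\Phi_x\ge T/2\Big\}.$$
Each $\Phi_x$ has at most $3\rho T$ terms. Under fair gates, Hoeffding's inequality gives $\mathbb P(\mathcal E)\le rTe^{-T/(24\rho)}$, which is at most $1/100$ for large $C'$.

If a path planted from $x$ stays within distance $\rho$ of $x$, then $\Phi_x$ equals $T$ plus a sum of at most $3\rho T$ fair signs. So the planted probability of $\mathcal E^c$ is at most $1/100+e^{-T/(24\rho)}\le1/50$. Lemmas 1 and 3(b) give $\gamma(P)\ge(\log2)/T$. ∎
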